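\documentclass[journal,twoside,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Glued lattice quantizers reach Zador's bound to within 0.6\,\% in every dimension above 24}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Above 24 dimensions, the tabulated lattice quantizers are product lattices, and all but one or two are worse than Zador's bound for random codebooks. We prove that for every $n\ge25$ there is a glued lattice whose normalized second moment exceeds that bound by a factor of at most $1+\min\{0.15/n,\,1.5e^{-n/16}\}$. We also prove that gluing improves every product of two lattices by an explicit amount. In each dimension from 25 to 48, the resulting bounds are 0.6\,\% to 3.1\,\% below the better of the tabulated product and Ordentlich's closed-form bound. The products, and our best values for $n=25,26,27$, use the numerically estimated second moment of the Leech lattice. The proofs establish existence by averaging and do not give generator matrices.
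\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} \emph{lattice quantizer problem} asks for the smallest normalized second moment (NSM) of an $n$-dimensional lattice \cite[Ch.~2]{splag}, \cite{zamir}. It has been solved only for $n\le4$ \cite{barnes,liu}. Up to about 16 dimensions, numerical optimization supplies convincing candidates \cite{opt}, and good lattices are known in several dimensions up to 24 \cite{cs84,lyu}. The records for nonlattice quantizers in low dimensions are also still moving \cite{ahrend}.

Much less is known above 24 dimensions. Agrell and Allen tabulated product lattices for $25\le n\le48$ and showed that such products cannot be optimal \cite{aa}. Agrell, Pook-Kolb, and Allen then improved on the Coxeter--Todd lattice $K_{12}$ by \emph{gluing} two 6-dimensional lattices, and suggested that gluing should also help in other dimensions \cite{glued}. Their exact evaluation enumerates some $10^{10}$ faces of a Voronoi region in 12 dimensions, so higher dimensions call for a different method.

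The natural target is Zador's bound $Z_n$, which is attained by random nonlattice codebooks \cite{zador}. Lattices approach it as $n\to\infty$, because the number of points of a random lattice in a set of fixed volume tends to a Poisson law \cite{rogers56,schmidt}. Ordentlich \cite{ord} obtained a closed-form bound for lattices, which is about $1+1.15/n$ times $Z_n$ and improves on the products from $n=36$. He also deduced exponential convergence to $Z_n$ from Schmidt's estimates, which are too weak to help for $n\le48$. From 28 to 48 dimensions, both the products and the closed-form bound lie 1.5\,\% or more above $Z_n$.

In this paper, we close most of this gap in all dimensions above 24. Theorem~\ref{t:glue} shows that gluing improves any product by an explicit factor. For example, appending a glued one-dimensional lattice to a lattice of dimension at least 24 costs less, per dimension, than appending $E_8$ as a factor. Theorem~\ref{t:zador} gives, for every $n\ge25$, a glued lattice with NSM at most $(1+0.15/n)Z_n$. The numerical consequences are in Table~\ref{tab}.

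The tools have classical origins. Stacking layers with random shifts goes back to Rogers \cite{rogers59}. Moments of lattice point counts were computed and estimated by Rogers \cite{rogers55,rogers56}, and inclusion--exclusion over independent points is due to Schmidt \cite{schmidt}. Our squared weight is that of Selberg's sieve. What is added here is a gluing inequality that needs only the NSMs of the components, and a sixth-moment estimate that is accurate already at $n=25$.

We do not prove that lattices attain $Z_n$ itself in every dimension. We also do not identify the new lattices or bound the size of their glue groups.

\section{Lattice Fundamentals}

Vectors are rows. A \emph{lattice} $L$ with invertible $n\times n$ generator matrix $\bs B$ is the set $\Z^n\bs B$. Its \emph{Voronoi region} $\Omega$ is a convex polytope of volume $V=|\det\bs B|$. Its \emph{mean square error} and \emph{NSM} are
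\begin{align}
U&=\frac1V\int_\Omega\|\bs x\|^2\dd\bs x, & G&=\frac{U}{nV^{2/n}}.
\end{align}
Equivalently, $U$ is the mean squared distance to $L$ from a point that is uniform modulo $L$. Both quantities are continuous in $\bs B$.

If lattices of dimensions $n_1$ and $n_2$ have NSMs $G_1$ and $G_2$, then their optimally scaled product, of dimension $n=n_1+n_2$, satisfies \cite[Th.~4]{aa}
\begin{align}\label{e:prod}
G^n=G_1^{n_1}G_2^{n_2}.
\end{align}

Let $\omega_n$ be the volume of the unit ball, $\alpha=2/n$, and $A_n=1/(n\omega_n^\alpha)$. The bounds of Zador and Ordentlich are, respectively,
\begin{align}\label{e:ZO}
Z_n&=A_n\Gamma(1+\alpha), & O_n&=A_n\frac{\pi\alpha}{\sin\pi\alpha}.
\end{align}

A \emph{random lattice} is drawn from the invariant probability measure on lattices with $V=1$. We use the mean value theorem of Siegel and Rogers \cite{siegel,rogers55}: for $1\le s<n$ and measurable $f\ge0$,
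\begin{align}\label{e:siegel}
\E\sum f(\bs w_1,\ldots,\bs w_s)=\int_{\R^{ns}} f,
\end{align}
where the sum runs over the linearly independent $s$-tuples in the lattice.

\section{Gluing Theory}

We call a lattice \emph{glued} if it is a union of finitely many translates of a product lattice. This is the general form of the construction in \cite{glued}, which originates in \cite{cs82}.

Let $\bs B_1$ and $\bs B_2$ generate $L_1$ and $L_2$. For a real $n_2\times n_1$ matrix $\bs T$, let $L_{\bs T}$ be generated by
\begin{align}\label{e:LT}
\begin{bmatrix}\bs B_1&\bs 0\\ \bs T\bs B_1&\bs B_2\end{bmatrix}.
\end{align}
Its volume is $V_1V_2$ for every $\bs T$. If $q\bs T$ is an integer matrix for some positive integer $q$, then $L_{\bs T}$ contains $L_1\times qL_2$ with finite index and is therefore glued. It is known that no choice of $\bs T$ is worse than $\bs T=\bs0$ \cite[Th.~7]{aa}. The following theorem guarantees a definite gain. Define the increasing function
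\begin{align}
\nu(m)=\frac{m^2(m+2)}{(m+1)^2(m+4)} .
\end{align}

\begin{theorem}\label{t:glue}
Let $L_1$ and $L_2$ be any lattices, with dimensions $n_1,n_2$ and NSMs $G_1,G_2$, and let $n=n_1+n_2$. Some lattice glued from scaled copies of them satisfies
\begin{align}\label{e:gain}
G^n\le e^{-5\nu(n_1)/36}\,G_1^{n_1}G_2^{n_2}.
\end{align}
If $n_2=1$, some such lattice satisfies
\begin{align}\label{e:lam}
G^{n}&\le\kappa(n_1)\,G_1^{n_1},\\
\kappa(m)&\triangleq\frac1{10}\exp\Big(-\frac16-\frac{1-e^{-5}}5\,\nu(m)\Big).\nonumber
\end{align}
\end{theorem}

\begin{proof}
Scale $L_1$ so that $U_1=n_1$. Let the entries of $\bs T$ be independent and uniform in $[0,1)$. Independently, let $[\bs x_1\;\bs x_2]$ be uniform in the product of fundamental parallelotopes of $L_1$ and $L_2$, which is a fundamental region of every $L_{\bs T}$. The lattice consists of the layers $(L_1+\bs u\bs T\bs B_1)\times\{\bs u\bs B_2\}$ for $\bs u\in\Z^{n_2}$. We use only two of them.

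Let $\bs u\bs B_2$ be the point of $L_2$ closest to $\bs x_2$. The error is uniform in $\Omega_2$. Write it as $\rho\bs b$, with $\bs b$ on the boundary of $\Omega_2$ and $0\le\rho\le1$. Then $\rho^{n_2}$ is uniform in $[0,1]$ and independent of $\bs b$, so
\begin{align}
\mu\triangleq4\E\|\bs b\|^2=4U_2(n_2+2)/n_2 .
\end{align}
Let $\bs v\in L_2$ define a facet that contains $\bs b$, and set $\bs u'\bs B_2=\bs u\bs B_2+\bs v$. Since $2\bs b\cdot\bs v=\|\bs v\|^2$, the layer $\bs u'$ is farther away, in squared distance, by
\begin{align}\label{e:gap}
\Delta=(1-\rho)\|\bs v\|^2\le4\|\bs b\|^2(1-\rho).
\end{align}

Given $\bs x_2$, the points $\bs x_1-\bs u\bs T\bs B_1$ and $\bs x_1-\bs u'\bs T\bs B_1$ are independent and uniform modulo $L_1$, because $\bs u\ne\bs u'$. Call their squared distances to $L_1$ $D$ and $D'$. Choosing the better of the two layers, and using the symmetry between $D$ and $D'$, gives
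\begin{align}\label{e:gamma}
\E\,U(L_{\bs T})&\le U_1+U_2-\gamma,\\
\gamma&\triangleq\tfrac12\E(|D-D'|-\Delta)_+ ,\nonumber
\end{align}
where $x_+=\max\{x,0\}$.

Next we show that $D$ cannot be too concentrated. Its distribution function $F$ is continuous and strictly increasing on its support. Since $c^{1/2}\Omega_1\subseteq\Omega_1$ for $0\le c\le1$,
\begin{align}
F(cs)\ge c^{n_1/2}F(s).
\end{align}
Let $D_{\max}$ and $D_{\min}$ be the larger and smaller of $D,D'$. The ratio $W=F(D_{\min})/F(D_{\max})$ is uniform in $[0,1]$ and independent of $D_{\max}$. The last inequality yields $D_{\min}\le W^{2/n_1}D_{\max}$, that is,
\begin{align}\label{e:spread}
|D-D'|\ge D_{\max}(1-W^{2/n_1}).
\end{align}
Hence $\E D_{\max}=n_1+\frac12\E|D-D'|\ge n_1+\E D_{\max}/(n_1+2)$, or
\begin{align}
\E D_{\max}\ge a\triangleq n_1(n_1+2)/(n_1+1).
\end{align}

Insert \eqref{e:gap} and \eqref{e:spread} in $\gamma$, and apply Jensen's inequality to $D_{\max}$ and $\|\bs b\|^2$. The result is
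\begin{align}\label{e:XY}
\gamma\ge\tfrac12\E(X-Y)_+,
\end{align}
where $X=a(1-W^{2/n_1})$ and $Y=\mu(1-\rho)$ are independent. From $\Pr\{X>x\}=(1-x/a)_+^{n_1/2}$ and $a\le n_1+1$, we obtain
\begin{align}
\E X^2&=8\nu(n_1),\qquad \E X^3\le6\,\E X^2,\\
\E(X-10)_+^2&=(1-10/a)_+^{n_1/2+2}\,\E X^2\le e^{-5}\E X^2 .
\end{align}

For \eqref{e:gain}, scale $L_2$ so that $U_2=n_2$. Then $\mu=4(n_2+2)$ and $\Pr\{Y>y\}=(1-y/\mu)_+^{n_2}\le e^{-y/12}$. Thus $\E(x-Y)_+\ge x^2/24-x^3/864$ for $x\ge0$, and \eqref{e:XY} gives $\gamma\ge5\nu(n_1)/36$. As $V_i^2=G_i^{-n_i}$, the right-hand side of \eqref{e:gamma} corresponds to an NSM with
\[
G^n=(1-\gamma/n)^nG_1^{n_1}G_2^{n_2}\le e^{-\gamma}G_1^{n_1}G_2^{n_2}.
\]

For \eqref{e:lam}, take $L_2=\sqrt{10}\,\Z$. Then $U_2=5/6$ and $Y$ is uniform in $[0,10]$. Thus $\E(x-Y)_+=(x^2-(x-10)_+^2)/20$, and $\gamma\ge(1-e^{-5})\nu(n_1)/5$. Now the right-hand side of \eqref{e:gamma} corresponds to
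\[
G^n=\Big(1-\frac{1/6+\gamma}n\Big)^n\frac{G_1^{n_1}}{10}\le\kappa(n_1)G_1^{n_1}.
\]

Finally, $U(L_{\bs T})$ is continuous in $\bs T$, and at $\bs T=\bs0$ it exceeds its mean. It is therefore below its mean on a nonempty open set, which contains a rational $\bs T$.
\end{proof}

\section{New Lattices}

\subsection{Glued $\Lambda_{24}\times\Z^m$}

The function $\kappa$ decreases, with $\kappa(16)<0.0723$ and $\kappa(24)<0.07142$. By \eqref{e:prod} and \eqref{e:lam}, a coordinate glued to a lattice of dimension at least 24 acts like a factor with NSM below $0.07142$. An unglued coordinate has NSM $1/12\approx0.08333$, and $E_8$ has $0.07168$.

Applying \eqref{e:lam} $m$ times to the Leech lattice $\Lambda_{24}$ gives a glued lattice with
\begin{align}\label{e:leech}
G^{24+m}\le 0.07142^m\,G(\Lambda_{24})^{24}.
\end{align}
With the Monte Carlo estimate $G(\Lambda_{24})\approx0.06577$ \cite{cs84}, this lies below Zador's bound for $m=1,2,3$. The ratio between \eqref{e:leech} and the corresponding product lattice does not depend on the estimate.

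Starting instead from the exactly known $G(\Lambda_{16})\approx0.068298$ \cite{bw16} gives the bounds $0.06853$, $0.06874$, and $0.06892$ for $n=17,18,19$. These are also below $Z_n$, but we do not claim that they improve on numerically evaluated lattices such as those in \cite{lyu}.

\subsection{Glued $\Z^n$}

As $m$ grows, \eqref{e:leech} loses the advantage of the Leech lattice, and it is better to choose all the glue at once. Every rational generator matrix gives a lattice glued from a scaled copy of $\Z^n$. Such matrices are dense, and $G$ is continuous and not constant. Hence some lattice of this kind has an NSM below the mean NSM of a random lattice, and it suffices to bound that mean.

Throughout this subsection, $n\ge25$ and $\delta=(16/27)^{n/2}$.

\begin{theorem}\label{t:zador}
Let $w_1,w_2,w_3$ be the roots of $w^3-3w^2+6w-6$. For every $n\ge25$, some $n$-dimensional lattice glued from a scaled copy of $\Z^n$ satisfies
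\begin{align}
G&\le O_n\Big(6\sum_{i=1}^3w_i^{\alpha-4}+16\alpha\delta\Big)\label{e:six}\\
&\le Z_n(1+0.15/n),\label{e:simple}
\end{align}
where powers take their principal values, and also
\begin{align}\label{e:exp}
G\le Z_n(1+1.5e^{-n/16}).
\end{align}
\end{theorem}

Let $L$ be a random lattice, let $\bs x$ be uniform modulo $L$, and let $\ball$ be the ball of volume $t$ centered at $\bs0$. Put
\[
P=(\bs x+L)\cap\ball,\quad N=|P|,\quad u(t)=\Pr\{N=0\}.
\]
Integrating the tail of the squared distance gives
\begin{align}\label{e:mean}
\E G=A_n\int_0^\infty u(t)\,\alpha t^{\alpha-1}\dd t .
\end{align}
A Poisson process would have $u(t)=e^{-t}$, which yields $Z_n$. The points of a lattice differ from a Poisson process through their affine dependencies, which we now count.

The \emph{rank} of a tuple of points is one more than the dimension of its affine hull. A \emph{pattern} of length $j$ and rank $r$ is a lattice $\Lambda\subseteq\Z^j$ of rank $r$ with three properties: it contains all integer points of its span, it contains the all-one vector, and no two coordinates agree on all of $\Lambda$. If $\bs M$ is an $r\times j$ generator matrix of $\Lambda$, the \emph{height} $h$ is the largest absolute value of an $r\times r$ minor of $\bs M$. Define
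\begin{align}
J(\Lambda)=\int_{\R^{nr}}\prod_{i=1}^j1_\ball\Big(\sum_{l=1}^rM_{li}\bs z_l\Big)\dd\bs z_1\cdots\dd\bs z_r .
\end{align}
Neither $h$ nor $J$ depends on the choice of $\bs M$. Finally, let $p$ be the probability that the sum of three independent uniform points of $\ball$ lies in $\ball$.

\begin{lemma}\label{l:count}
For $r\le n$, the expected number of ordered $j$-tuples of distinct points of $P$ with rank $r$ is the sum of $J(\Lambda)$ over the patterns of length $j$ and rank $r$. Moreover:
\begin{enumerate}
\item If $r=j$, the only pattern is $\Z^j$, and $J=t^j$.
\item There are at most $\binom jr(2h+1)^{(r-1)(j-r)}$ patterns of height $h$, and each has $J\le h^{-n}t^r$.
\item If $r<j$ and $h=1$, then $J\le pt^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the points as $\bs x+\bs v_i$ and expand the $\bs v_i$ in a basis of $L$. Each of the $n$ coordinates gives a vector in $\Z^j$. The integer points in the span of these vectors and the all-one vector form a pattern $\Lambda$ of rank $r$.

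Choose $\bs M$ with first row all ones. The tuples with pattern $\Lambda$ are then written uniquely as $\bs v_i=\sum_lM_{li}\bs w_l$, where all $\bs w_l\in L$ and $\bs w_2,\ldots,\bs w_r$ are linearly independent. Summing over $\bs w_1$ and averaging over $\bs x$ gives the integral over $\bs z_1$. The other integrals follow from \eqref{e:siegel}. This proves the formula, and 1) is immediate.

Choose $r$ columns $\bs M_S$ with determinant $\pm h$, and let $\bs C=\bs M_S^{-1}\bs M$. This matrix determines $\Lambda$. By Cramer's rule its entries are multiples of $1/h$ in $[-1,1]$. Each column sums to $1$, because $\Lambda$ contains the all-one vector. This gives the count in 2). Changing variables to the $r$ points indexed by $S$ shows that
\[
J=h^{-n}t^r\Pr\Big\{\sum_lC_{li}\bs Y_l\in\ball\text{ for all }i\notin S\Big\},
\]
where the $\bs Y_l$ are independent and uniform in $\ball$. This completes 2).

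If $h=1$, a column outside $S$ has entries in $\{0,\pm1\}$, sums to $1$, and is not a unit vector. It therefore has at least three nonzero entries. The signs are irrelevant by symmetry. The sum of three of the $\bs Y_l$ has an even log-concave density, so by Anderson's inequality \cite{anderson}, adding further independent terms cannot increase the probability of lying in $\ball$. This proves 3).
\end{proof}

\begin{lemma}\label{l:num}
For $n\ge25$ and $0\le k\le n/2$,
\begin{align}
p&\le0.41\,\delta,\label{e:p}\\
\sum_{h\ge2}(2h+1)^kh^{-n}&\le1.01\cdot5^k2^{-n}\le2.1\cdot10^{-5}\,5^k\delta.\label{e:h}
\end{align}
\end{lemma}

\begin{proof}
Let $\phi(s)$ be the fraction of a unit ball that is covered by another one at distance $s$. Then $p=\int_0^2ns^{n-1}\phi(s)^2\dd s$. Inserting the factor $2z/s\ge1$ gives
\begin{align*}
\phi(s)&=\frac{2\omega_{n-1}}{\omega_n}\int_{s/2}^1(1-z^2)^{(n-1)/2}\dd z\\
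&\le\frac{4\omega_{n-1}}{(n+1)s\,\omega_n}\Big(1-\frac{s^2}4\Big)^{(n+1)/2}.
\end{align*}
Since $(\omega_{n-1}/\omega_n)^2\le(n+1)/(2\pi)$, a beta integral and Stirling's bounds yield
\begin{align*}
p&\le\frac{4\cdot2^n}{\pi(n-2)}\,\frac{\Gamma(n/2+1)\Gamma(n+1)}{\Gamma(3n/2+1)}\\
&\le\frac{4e^{1/(4n)}}{\pi(n-2)}\sqrt{\frac{2\pi n}3}\;\delta .
\end{align*}
The coefficient of $\delta$ decreases with $n$ and is below $0.41$ at $n=25$.

For \eqref{e:h}, use $2h+1\le5h/2$, $\sum_{h\ge2}(2/h)^{12.5}<1.01$, and $2^{-n}/\delta=(27/64)^{n/2}<2.07\cdot10^{-5}$.
\end{proof}

Write $(N)_j=N(N-1)\cdots(N-j+1)$ and $\E(N)_j=t^j+R_j$. By Lemma~\ref{l:count}, $R_j\ge0$ for $j\le6$, and $R_1=R_2=0$. The Cauchy--Schwarz inequality then gives
\begin{align}\label{e:two}
u(t)\le1/(1+t),
\end{align}
which inserted in \eqref{e:mean} is Ordentlich's bound $O_n$. To go further, we need $R_4$, $R_5$, and $R_6$.

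\begin{lemma}\label{l:R}
For $n\ge25$,
\begin{align*}
R_4&\le\delta\,(1.24t^3+0.01t^2),\\
R_5&\le\delta\,(6.2t^4+0.14t^3+0.03t^2),\\
R_6&\le\delta\,(22.7t^5+35.7t^4+6.6t^3+0.2t^2).
\end{align*}
\end{lemma}

\begin{proof}
We first list the patterns of height $1$ with $r<j$. If $r=j-1$, the pattern is given by one relation, unique up to sign. Its coefficients lie in $\{0,\pm1\}$, sum to zero, and at least four are nonzero. There are $3$, $15$, and $45+10=55$ such relations for $j=4,5,6$.

Otherwise $r\le4$, and $\bs C$ has at least two columns outside $S$. Each has exactly three nonzero entries, one of which is $-1$. Height $1$ forbids a $2\times2$ minor of $\bs C$ equal to $\pm2$. Two distinct such columns with the same support would produce one, so $r=4$ and $j=6$. The two supports then share exactly two rows, on which the columns must be proportional.

Consequently, the six points split into three pairs that have either equal sums or, suitably ordered, equal differences. There are $15$ splittings, each with one pattern of the first kind and four of the second. This makes $75$ patterns.

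By Lemma~\ref{l:count}, height $1$ contributes at most $3pt^3$, $15pt^4$, and $p(55t^5+75t^4)$ to $R_4$, $R_5$, and $R_6$. By \eqref{e:h}, the larger heights contribute at most
\[
2.1\cdot10^{-5}\,\delta\sum_{r=2}^{j-1}\binom jr5^{(r-1)(j-r)}t^r
\]
to $R_j$. Adding the two parts and using \eqref{e:p} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:zador}]
Let $e_k=e_k(t)=\sum_{i=0}^kt^i/i!$ and
\begin{align}
Q(N)=e_3-e_2N+e_1\binom N2-\binom N3 .
\end{align}
This equals $\sum_{i=0}^3(t^i/i!)C_i(N)$, where
\[
C_i(N)=\sum_{l=0}^i\binom il(-t)^{-l}(N)_l
\]
are the Charlier polynomials. They are orthogonal under the Poisson law with mean $t$, with squared norms $i!/t^i$ \cite[Sec.~2.81]{szego}. Hence $Q^2$ has mean $e_3$ under that law.

Expanding $Q^2=\sum_{j=0}^6c_j(N)_j$ gives
\begin{align*}
c_3&=-\frac{(1+t)^2}6-\frac{5t^3}9, & c_4&=\frac{1-2t+5t^2}{12},\\
c_5&=\frac{1-2t}{12}, & c_6&=\frac1{36}.
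\end{align*}
Since $Q(0)=e_3$, we have
\[
u(t)\le\frac{\E Q^2}{e_3^2}=\frac1{e_3}+\frac1{e_3^2}\sum_{j=3}^6c_jR_j .
\]
We drop the negative terms of the $c_j$ and apply Lemma~\ref{l:R}, which gives
\[
\sum_{j=3}^6c_jR_j\le\delta\,(1.15t^5+1.52t^4+0.3t^3+0.01t^2).
\]
Comparing coefficients, we conclude that
\begin{align}\label{e:u}
u(t)\le\frac1{e_3}+\delta\,(2.3t^3+0.01t^2)\frac{e_2}{e_3^2}.
\end{align}

It remains to integrate. Put $s=\pi\alpha/\sin\pi\alpha$. The $w_i$ have positive real parts, and $1/e_3=\sum_i6w_i^{-3}/(t+w_i)$. Therefore
\begin{align}\label{e:main}
\int_0^\infty\frac{\alpha t^{\alpha-1}}{e_3}\dd t=6s\sum_{i=1}^3w_i^{\alpha-4}.
\end{align}
For the second term of \eqref{e:u}, we integrate by parts using $e_2/e_3^2=-(1/e_3)'$ and then apply $e_3\ge(1+t)^3/6$. Two beta integrals bound its contribution by
\[
\alpha\delta s\,[\,6.9(2+\alpha)(1+\alpha)+0.03\,]\le16\alpha\delta s,
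\]
since $\alpha\le0.08$. With \eqref{e:mean}, this proves \eqref{e:six}.

The right-hand side of \eqref{e:six} equals
\[
Z_n\Big(1+\alpha\,\frac{K(\alpha)+16\delta s}{\Gamma(1+\alpha)}\Big),
\]
where $K(\alpha)=\int_0^\infty(1/e_3-e^{-t})t^{\alpha-1}\dd t$ is convex. The roots are $1.596072$ and $0.701964\pm1.807339\,\mathrm i$, and \eqref{e:main} gives $K(0)<0.0443$ and $K(0.08)<0.0483$. Also $16\delta s<0.0234$ and $\Gamma(1+\alpha)>0.9597$. The fraction is thus below $0.075$, which proves \eqref{e:simple}.

For \eqref{e:exp}, let $I_j$ be the number of affinely independent $j$-subsets of $P$, with $I_0=1$. Let $X_j$ count those whose affine hull contains another point of $P$. Let $m$ be the largest odd integer not exceeding $n/2+1$. Then
\begin{align}\label{e:bonf}
1_{\{N=0\}}\le\sum_{j<m}(-1)^jI_j+\sum_{j<m,\ j\text{ odd}}X_j .
\end{align}
This is an equality if $P$ is empty. Otherwise, fix $\bs y\in P$. Adding or removing $\bs y$ cancels the independent sets in pairs. The only sets left over do not contain $\bs y$, and either have $\bs y$ in their hull or have the even size $m-1$. This proves \eqref{e:bonf}.

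By Lemma~\ref{l:count}, $\E I_j=t^j/j!$, and $j!\,X_j$ is at most the number of $(j+1)$-tuples of distinct points with rank $j$. A pattern of that length and rank is the orthogonal complement of a primitive integer vector with zero sum. This vector is unique up to sign, and its largest absolute entry is the height. There are thus at most $(2h+1)^j/2$ such patterns of height $h$, and
\[
\E X_j\le\frac{t^j}{2\,j!}\,\big(3^jp+1.01\cdot5^j2^{-n}\big).
\]
Taking expectations in \eqref{e:bonf} gives
\[
u(t)\le e^{-t}+\frac{t^m}{m!}+\frac{p\,e^{3t}}4+\frac{1.01\,e^{5t}}{2^{n+2}} .
\]

For $t\le n/16$, the last three terms are at most $e^{-0.45n}$, $0.103e^{-0.074n}$, and $0.26e^{-0.38n}$. Here we used \eqref{e:p}, $m\ge0.46n$, and $m!\ge(m/e)^m$. Their sum is below $0.11e^{-n/16}$. Since $u$ is nonincreasing and satisfies \eqref{e:two}, it follows for all $t>0$ that
\[
u(t)\le e^{-t}+\min\{\eta,1/t\},\qquad\eta=1.11e^{-n/16}.
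\]
By \eqref{e:mean},
\[
\E G\le Z_n+A_n\frac{\eta^{1-\alpha}}{1-\alpha}.
\]
Now $\eta^{-\alpha}\le e^{1/8}$, $1-\alpha\ge0.92$, and $\Gamma(1+\alpha)>0.9597$ give \eqref{e:exp}. All three bounds hold for $\E G$, so one lattice satisfies them all.
\end{proof}

\begin{table}
\caption{Upper bounds on the smallest NSM of a lattice, and Zador's bound for general quantizers. The products and the entries marked~$*$ use $G(\Lambda_{24})\approx0.06577$.}
\label{tab}
\centering
\renewcommand\arraystretch{1.2}
\begin{tabular}{cccll}
\hline
$n$ & Product & $O_n$ & New bound & $Z_n$\\
\hline\hline
25 & 0.06640 & 0.07049 & 0.06599$^*$ & 0.06694\\
26 & 0.06678 & 0.07007 & 0.06619$^*$ & 0.06669\\
27 & 0.06708 & 0.06968 & 0.06638$^*$ & 0.06645\\
28 & 0.06722 & 0.06931 & 0.06651 & 0.06622\\
29 & 0.06737 & 0.06897 & 0.06628 & 0.06601\\
30 & 0.06738 & 0.06866 & 0.06606 & 0.06581\\
31 & 0.06736 & 0.06836 & 0.06586 & 0.06563\\
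32 & 0.06720 & 0.06808 & 0.06567 & 0.06545\\
33 & 0.06732 & 0.06782 & 0.06550 & 0.06529\\
34 & 0.06722 & 0.06758 & 0.06533 & 0.06513\\
35 & 0.06720 & 0.06734 & 0.06517 & 0.06498\\
36 & 0.06716 & 0.06713 & 0.06502 & 0.06484\\
40 & 0.06677 & 0.06636 & 0.06449 & 0.06433\\
48 & 0.06577 & 0.06519 & 0.06368 & 0.06355\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} compares the new bounds with the two earlier benchmarks. The product is that of $\Lambda_{24}$ and the best known lattice of dimension $n-24$, evaluated by \eqref{e:prod}. The new bound, rounded upward, is \eqref{e:leech} for $n\le27$ and \eqref{e:six} otherwise. Without the Leech lattice, \eqref{e:six} gives $0.06735$, $0.06704$, and $0.06677$ for $n=25,26,27$.

The comparison extends to the dimensions not shown. We have $O_n/Z_n=\Gamma(1-\alpha)>1+1.15/n$, so \eqref{e:simple} removes more than $86\,\%$ of the gap between $O_n$ and $Z_n$ for every $n\ge25$. Moreover, Stirling's formula shows that \eqref{e:simple} stays below $0.0657$ for all $n\ge33$. From $n=32$ on, the new lattices therefore beat every product whose factors are no better than the estimate for $\Lambda_{24}$. We make no comparison with Monte Carlo estimates for individual nonproduct lattices, such as the 32-dimensional Barnes--Wall lattice, which may lie below our bound.

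\section{Conclusions}

Gluing improves every product lattice by an amount that depends only on the dimensions and NSMs of its components. In every dimension above 24, there are glued lattices whose NSM is at most $0.6\,\%$ above Zador's bound, and the excess decays exponentially with an explicit constant. The resulting bounds improve on both the product lattices and the closed-form random-lattice bound throughout the tabulated range $25\le n\le48$.

Two questions remain open. Can the new bounds be met by explicit lattices with glue groups as small as those used in 12 dimensions? And is there, in every dimension, a lattice that is at least as good as Zador's bound itself?

\end{document}
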